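# The Minimax Error of Sparse Classification for Mixtures of Concentrated Random Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best error that any algorithm can guarantee from $n$ samples when the two classes are arbitrary concentrated random vectors of $\mathbb R^p$ with bounded means, and some unknown $s$-sparse linear score has joint law $\nu$ with the label. The regime is $s\to\infty$, $p/s\to\infty$ and $s\log(p/s)/n\to\gamma\in(0,\infty)$. The answer is the value $V(\nu,\gamma)$ of a scalar variational problem. One exponential-time algorithm, which knows neither $\nu$ nor the concentration constant, has asymptotic error at most $V$. If the class-conditional laws of the score satisfy a log-Sobolev inequality, no algorithm guarantees less, up to a term that vanishes as the concentration constant grows. For balanced classes and a Gaussian score, we compare this limit with that of Gaussian mixtures with a common covariance. The two models need the same sample size to beat random guessing. Beyond it, concentrated data are strictly harder: their minimax error decays polynomially in the separation of the classes, against exponentially for Gaussian data.

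## 1. Introduction

**Sparse classification of concentrated data.** Tiomoko et al. (2022) proposed a formula for the test error of the Lasso classifier when each class is only assumed to be a concentrated random vector. This model allows strong nonlinear dependence between features, and it contains the outputs of Lipschitz generative networks (Seddik et al., 2020). Their formula involves the data only through the class means and covariances. They use it to measure the benefit of sparsity and to compare shrinkage rules.

**From one algorithm to all algorithms.** Such comparisons raise two questions. What is the smallest error that sparsity makes attainable on concentrated data? And does a Gaussian mixture, the usual proxy for such data, predict that error? We answer the first question in the minimax sense, at sample sizes of order $s\log(p/s)$. The answer to the second is negative, even when the sparse score is exactly Gaussian in each class.

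**State of the art.** For non-Gaussian mixtures, exact results describe a prescribed estimator with $p$ proportional to $n$. Dandi et al. (2023) prove Gaussian universality under a central limit hypothesis on projections. Yaakoubi et al. (2026) describe how it breaks down when the score is not Gaussian. Zhang et al. (2026) derive the error of the logistic Lasso under a Poincaré inequality and anti-concentration.

Exact results on *optimal* errors concern parametric models. For isotropic Gaussian mixtures, see Lelarge & Miolane (2019) in the dense case, and Ingster et al. (2009) and Azar & Nadler (2024) for thresholds in the sparse case. For Gaussian mixtures with unknown covariance, Cai & Zhang (2019) find the order of the minimax excess error. Abramovich & Grinshtein (2019) obtain rates for sparse logistic models. In sparse regression, Verzelen (2012) identifies a change of behavior at $n\asymp s\log(p/s)$, and Guo et al. (2024) find the sharp constant for isotropic Gaussian designs when $n\gg s\log(p/s)$. We know of no earlier exact limit over the nonparametric family of concentrated mixtures.

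**Our contributions.** Under the growth and concentration assumptions of Section 2, we prove the following.

- One algorithm has asymptotic error at most an explicit value $V(\nu,\gamma)$, for every concentration constant and for unknown, possibly different, class covariances.
- For log-Sobolev score laws, $V(\nu,\gamma)$ is the limit of the minimax error when $n$, and then the concentration constant, tend to infinity.
- For balanced classes and a Gaussian score, the sample size needed to beat chance is that of Gaussian mixtures with a common covariance. The error beyond that size is strictly larger.

**Outline of the paper.** Section 2 sets up the problem. Section 3 states the main result and explains its proof. Section 4 compares concentrated and Gaussian data. Complete proofs are in the appendix.

**Related work.** The algorithm samples from shrinking version spaces, as in Haussler et al. (1994), and spreads an entropy budget over time, as in Yang & Barron (1999). The central limit theorem for typical projections (Klartag, 2007) is not enough to analyze it, because sparse directions selected from the data are not typical. We use cumulants instead. Our polynomial estimates are related to those of Adamczak & Wolff (2015) and Liu & Li (2022). Measuring nonlinearity by a Gaussian width is an idea of Eldan (2018), and our energy argument is of the kind surveyed by Gowers (2010). The lower bound combines the hidden-direction construction of Diakonikolas et al. (2017) with a conditional second moment method in the spirit of Reeves et al. (2019). The entropic cost that appears in both bounds is that of the Schrödinger problem (Léonard, 2014).

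**Notation.** Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\mathrm{KL}$, $I$ and $H$ denote relative entropy, mutual information and differential entropy, in nats. The distance $d$ between two laws is the largest difference between their integrals of a 1-Lipschitz function bounded by 1. We set $Q(r)=\mathbb P(\mathcal N(0,1)>r)$. For a label $y\in\{-1,1\}$, a real variable $h$ and a random element $Z$, let

$$\mathrm{Err}(y\mid Z)=\tfrac12\,\mathbb E\big(1-|\mathbb E[y\mid Z]|\big),\qquad D(h\mid Z)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(h\mid Z)\,\|\,\mathcal N(0,1)\big).$$

The first quantity is the Bayes error. The second measures how far $h$ is from a standard Gaussian independent of $Z$.

## 2. Model and Assumptions

### 2.1. Sparse Classification Formalism

The training set consists of $n$ independent copies of $(\mathbf x,y)\in\mathbb R^p\times\{-1,1\}$. An algorithm, possibly randomized, returns a classifier $\hat f$ with test error $\varepsilon(\hat f)=\mathbb P(\hat f(\mathbf x)\ne y\mid\hat f)$. The classifier need not be sparse or linear.

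A *reference score* is a variable $t=\boldsymbol\omega^{\mathsf T}\mathbf x$, where $\|\boldsymbol\omega\|\le1$ and $\boldsymbol\omega$ has at most $s$ nonzero entries. The vector $\boldsymbol\omega$ is unknown and need not be optimal. The quality of the score is described by a law $\nu$ for the pair $(y,t)$. Throughout, $\nu$ has finite variance and gives positive mass to both labels.

### 2.2. Large-Dimensional Framework

**Assumption 1 (Growth Rate).** *As $n\to\infty$, we have $s\to\infty$, $p/s\to\infty$ and $s\log(p/s)/n\to\gamma\in(0,\infty)$.*

Thus $\gamma$ is the entropy of the unknown support per sample.

**Assumption 2 (Distribution of $\mathbf x$).** *There is a constant $L$, independent of $n$, such that for both labels $\ell$ we have $\|\mathbb E[\mathbf x\mid y=\ell]\|\le L$ and*

$$\mathbb P\big(|f(\mathbf x)-m_{f,\ell}|\ge r\mid y=\ell\big)\le Le^{-(r/L)^2}\qquad(r>0)$$

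*for every 1-Lipschitz $f:\mathbb R^p\to\mathbb R$. Here $m_{f,\ell}$ is a median of $f(\mathbf x)$ in class $\ell$.*

Tiomoko et al. (2022) impose this concentration on the whole data matrix. Our upper bound needs it only for one column. The mixtures in our lower bound also satisfy the matrix version, given the labels.

The minimax error is

$$R_n(\nu,L)=\inf_{\hat f}\ \sup\ \mathbb E\,\varepsilon(\hat f).$$

The supremum runs over the mixtures that satisfy Assumption 2 with constant $L$ and have a reference score with $(y,t)\sim\nu$.

## 3. Main Result and Proof Sketch

### 3.1. Outline of the Main Technical Steps

**Splitting the score.** With $n\asymp s\log(p/s)$ samples, part of the reference score may stay out of reach.

**Definition 1.** *A $\gamma$-splitting of $\nu$ consists of a label $y$, real random variables $\xi,h$ and a number $\tau\ge0$ such that*

$$(y,\ \xi+\tau h)\sim\nu\qquad\text{and}\qquad D(h\mid y,\xi)\le\gamma .$$

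*We call $\xi$ the visible part and $\tau h$ the hidden part, and we set*

$$V(\nu,\gamma)=\sup\big\{\mathrm{Err}(y\mid\xi):\ (y,\xi,h,\tau)\text{ is a }\gamma\text{-splitting of }\nu\big\}.\tag{1}$$

The choice $\tau=0$ shows that $V(\nu,\gamma)\ge\mathrm{Err}(y\mid t)$.

**Hiding $h$.** For the lower bound, put $\xi$ in the first feature, and plant $h$ along a random sparse direction among Gaussian features. The sample carries at most $nD(h\mid y,\xi)$ nats about that direction. When this is below $s\log(p/s)$ by a constant factor, we show that no positive fraction of the support can be found. The learner is then left with $\xi$.

**Recovering $\xi$.** For the upper bound, process the data in batches and discard the sparse vectors whose empirical score law is far from $\nu$. The reference vector survives. So, in many rounds, the set of candidates shrinks at an exponential rate of at most about $\gamma$ per sample.

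We show that a concentrated vector is Gaussian up to a set of $e^{o(n)}$ exceptional directions, and that these all behave typically on a batch. The probability that a candidate survives is therefore controlled by a Gaussian large deviation. Averaging survivors from different rounds then yields a score at least as informative as the visible part of a $\gamma$-splitting. The only alternative is that the survivors' scores determine the label.

### 3.2. Main Result: Minimax Classification Error

**Theorem 1.** *Let Assumption 1 hold.*

*(a) There is an algorithm, using only the data and $s$, with the following property. For every $L$, every $\nu$, and every sequence of mixtures that satisfies Assumption 2 and has reference scores with $(y,t)\to\nu$ in law,*

$$\limsup_{n\to\infty}\mathbb E\,\varepsilon(\hat f)\le V(\nu,\gamma).$$

*(b) If both laws of $t$ given $y$ under $\nu$ satisfy a log-Sobolev inequality, then*

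$$\lim_{L\to\infty}\liminf_{n\to\infty}R_n(\nu,L)=\lim_{L\to\infty}\limsup_{n\to\infty}R_n(\nu,L)=V(\nu,\gamma).$$

To describe the algorithm, fix a countable $d$-dense set $\mathcal Q$ of laws on $\{-1,1\}\times\mathbb R$. Fix also an enumeration of the triples $(m,q,f)$, where $m\ge1$ is an integer, $q\in\mathcal Q$, and $f$ is a polynomial in $m^3$ variables with degree at most $m$ and integer coefficients in $[-m,m]$.

> **Algorithm 1.** Classification by successive elimination.
>
> **Input:** the training set and a finite subset $\mathcal W$ of the unit ball of $\mathbb R^p$.
>
> 1. Set aside $\lceil\sqrt n\rceil$ samples.
> 2. For each pair $(m,q)$ occurring in the first $n$ triples, cut the other samples into $K=m^3$ batches of size $N=\lfloor(n-\lceil\sqrt n\rceil)/K\rfloor$. Put $\mathcal W_0=\mathcal W$. For $j=1,\dots,K$:
>    - Say that $\boldsymbol\omega$ *passes test $j$* if the empirical law of $(y,\boldsymbol\omega^{\mathsf T}\mathbf x)$ on batch $j$ is within distance $2/m$ of $q$.
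>    - Let $\mathcal W_j$ be the set of vectors in $\mathcal W_{j-1}$ that pass test $j$.
>    - Draw $\mathbf v_j$ uniformly from $\mathcal W_j$. Put $\mathbf v_j=\mathbf 0$ if $N=0$ or $\mathcal W_j$ is empty.
> 3. Associate with each of the first $n$ triples the classifier $\operatorname{sign}f(\mathbf v_1^{\mathsf T}\mathbf x,\dots,\mathbf v_K^{\mathsf T}\mathbf x)$.
>
> **Output:** the classifier with the fewest errors on the samples set aside.

Its guarantee does not require Assumption 1. In particular, it applies when $p$ is proportional to $n$.

**Theorem 2.** *Let Assumption 2 hold, with $\log p=o(n)$ and $\log|\mathcal W|\le(\gamma+o(1))n$. Suppose that $(y,\boldsymbol\omega_n^{\mathsf T}\mathbf x)\to\nu$ in law for some $\boldsymbol\omega_n\in\mathcal W$. Then Algorithm 1 satisfies $\limsup_n\mathbb E\,\varepsilon(\hat f)\le V(\nu,\gamma)$.*

Theorem 1(a) follows by taking for $\mathcal W$ the union, over all supports of size $s$, of $1/\log(p/s)$-nets of the corresponding unit balls. Indeed,

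$$\log|\mathcal W|\le s\log(ep/s)+s\log\big(3\log(p/s)\big)=(\gamma+o(1))n,$$

and $\log p=o(n)$. Replacing $\boldsymbol\omega$ by a nearest net point changes the score by $o(1)$ in $L^2$.

### 3.3. Main Theoretical Insights

**A rate-distortion problem.** Let $t=\xi+\tau h$ with $\tau>0$. If $H(t\mid y)$ and $\mathbb E\xi^2$ are finite, expanding the relative entropy gives

$$D(h\mid y,\xi)=I(t;\xi\mid y)-H(t\mid y)+\frac{\mathbb E(t-\xi)^2}{2\tau^2}+\frac12\log(2\pi\tau^2).\tag{2}$$

Both conditions hold whenever the left side is finite. The best choice of $\tau$ is $\tau^2=\mathbb E(t-\xi)^2$. The visible part is therefore a lossy description of the score, chosen within a rate-distortion budget to be as poor a predictor of the label as possible.

**The role of concentration.** The classes and the visible part may be far from Gaussian. Concentration matters through the law against which the hidden part is measured. It forces that law to be Gaussian, with a variance that does not depend on the visible part. This is why a nonparametric family has a scalar answer.

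## 4. Application to Gaussian Universality

In this section the labels are balanced. Let $\Delta\in(0,\infty)$ be the separation of the reference score: half the distance between its class means, divided by its pooled within-class standard deviation. Let $\nu_\Delta$ be the law of $(y,\Delta y+z)$, with $z$ an independent standard Gaussian. Define

$$\gamma_c=\tfrac12\log(1+\Delta^2),\qquad \delta_*=\sqrt{\big((1+\Delta^2)e^{-2\gamma}-1\big)_+}.$$

**Corollary 1.** *Let Assumption 1 hold and let the labels be balanced.*

*(a) For every $\nu$ with separation $\Delta$, we have $V(\nu,\gamma)\le e^{2\gamma}/(2(1+\Delta^2))$.*

*(b) We have $V(\nu_\Delta,\gamma)=1/2$ if and only if $\gamma\ge\gamma_c$. For $\gamma<\gamma_c$,*

$$\frac{e^{2\gamma}-1}{2\Delta^2}\ \le\ V(\nu_\Delta,\gamma)\ \le\ \frac{e^{2\gamma}}{2(1+\Delta^2)}.$$

*(c) Restrict the supremum in $R_n(\nu_\Delta,L)$ to Gaussian mixtures with a common covariance. For $L$ large enough, the resulting minimax error tends to $Q(\delta_*)$. Moreover, $V(\nu_\Delta,\gamma)>Q(\delta_*)$ for all $\gamma\in(0,\gamma_c)$.*

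**The threshold is universal.** In both models, an error below $1/2$ can be guaranteed once $n$ exceeds $2s\log(p/s)/\log(1+\Delta^2)$ by a fixed factor, and not before.

**The error is not.** For fixed $\gamma$ and large $\Delta$, the Gaussian limit is $\exp(-(1+o(1))e^{-2\gamma}\Delta^2/2)$, whereas $V$ is of order $\Delta^{-2}$. For example, take $\Delta=5$ and $e^{2\gamma}=2$. The Gaussian limit is about $0.027\%$, while $V$ lies between $2\%$ and $3.9\%$.

The critical exponents also differ. As $\gamma\uparrow\gamma_c$, the advantage over chance is of order $\sqrt{\gamma_c-\gamma}$ for Gaussian data and of order $\gamma_c-\gamma$ for concentrated data.

The mixtures that produce these gaps have equal class covariances (Appendix E). Replacing each of them by the Gaussian mixture with the same first two moments therefore gives a strictly easier family of problems.

## 5. Concluding Remarks

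At the critical sample size, the minimax error of sparse classification on concentrated data is described by (1). The lower bound applies to every method, including the Lasso with any tuning rule.

Three questions remain open. For a fixed concentration constant, we prove only that $V$ is an upper bound. When $s$, $p$ and $n$ are all proportional, Theorem 2 applies to finite dictionaries, but we give no matching lower bound. Finally, Algorithm 1 takes exponential time, and we do not claim that the Lasso or any efficient method attains $V$.

---

## Appendix

Section A lists the standard results that we use. Section B describes the projections of a concentrated vector. Section C proves Theorem 2, and hence Theorem 1(a). Section D proves the lower bound in Theorem 1(b), whose upper bound follows from (a). Section E proves Corollary 1.

## A. Standard tools

**(T1) Matrix Gaussian series** (Tropp, 2015, Theorem 4.1.1). For $d_1\times d_2$ matrices $\mathbf B_i$ and independent standard Gaussians $g_i$,

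$$\mathbb E\Big\|\sum_i g_i\mathbf B_i\Big\|\le\sqrt{2\sigma^2\log(d_1+d_2)},\qquad\sigma^2=\max\Big(\Big\|\sum_i\mathbf B_i\mathbf B_i^{\mathsf T}\Big\|,\Big\|\sum_i\mathbf B_i^{\mathsf T}\mathbf B_i\Big\|\Big).$$

**(T2) Sudakov's inequality** (Vershynin, 2018, Section 7.4). A bounded set $\mathcal T\subset\mathbb R^p$ contains an $\eta$-net of log-cardinality at most $C\eta^{-2}(\mathbb E\sup_{\mathbf a\in\mathcal T}\mathbf a^{\mathsf T}\mathbf g)^2$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p)$.

**(T3) Sanov's theorem for a varying law** (Baxter & Jain, 1988). Let $P_m\to P$ weakly on $\mathbb R^k$. Let $\hat P_m$ be the empirical law of $N_m\to\infty$ independent samples from $P_m$. For every weakly closed set $F$,

$$\limsup_m N_m^{-1}\log\mathbb P(\hat P_m\in F)\le-\inf_{\pi\in F}\mathrm{KL}(\pi\|P).$$

Relative entropy is jointly lower semicontinuous, and its sublevel sets in the first argument are compact (Dupuis & Ellis, 1997, Lemma 1.4.3).

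**(T4) Gaussian smoothing** (Bakry et al., 2014). Let $\mathbf g,\mathbf g'$ be jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$, where $\rho\in[0,1]$. For $\lambda>0$,

$$\big\|\mathbb E[f(\mathbf g)\mid\mathbf g']\big\|_{L^{1+\lambda}}\le\|f(\mathbf g)\|_{L^{1+\rho^2\lambda}},\qquad\operatorname{Cov}(f(\mathbf g),f(\mathbf g'))\le\rho\operatorname{Var}f(\mathbf g).$$

If $g$ is a standard Gaussian independent of $(h,Z)$, then $D(\rho h+\sqrt{1-\rho^2}\,g\mid Z)\le\rho^2D(h\mid Z)$.

**(T5) Log-Sobolev inequalities** (Bakry et al., 2014, Chapter 5). They imply Gaussian concentration of Lipschitz functions, and pass to products without loss in the constant. They are preserved, with a controlled constant, by Lipschitz maps and by multiplication by a density bounded above and away from zero.

## B. Projections of concentrated vectors

Assumption 2 holds throughout this section and the next. Constants $C$ depend only on $L$ and on the degrees involved. We may assume $p\ge2$.

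### B.1. Cumulant tensors

Work within one class. Let $\Psi(\boldsymbol\theta)=\log\mathbb Ee^{\boldsymbol\theta^{\mathsf T}\mathbf x}$, which is finite by concentration. Let $\kappa_k=\nabla^k\Psi(\mathbf 0)$ be the $k$th cumulant tensor.

**Lemma 1.** *For $a,b\ge1$, the tensor $\kappa_{a+b}$, viewed as a $p^a\times p^b$ matrix, has operator norm at most $C$.*

*Proof.* We first show that every polynomial $f$ of degree at most $k$ satisfies

$$\operatorname{Var}f(\mathbf x)\le C\sum_{i=1}^k\mathbb E\|\nabla^if(\mathbf x)\|_F^2.\tag{3}$$

Normalize the sum to 1, and let $m_f$ be a median of $f(\mathbf x)$. By Markov's inequality, the closed set $B=\{f\le m_f,\ \sum_i\|\nabla^if\|_F^2\le4\}$ has probability at least $1/4$. Taylor's formula at a nearest point of $B$ gives

$$f(\mathbf x)-m_f\le2\sum_{i=1}^k\operatorname{dist}(\mathbf x,B)^i.$$

The distance to $B$ is 1-Lipschitz and vanishes with probability at least $1/4$. By concentration, its median and each of its moments are bounded by constants. Applying the same argument to $-f$ proves (3).

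Define the symmetric Appell tensors $\mathbf A_j(\mathbf x)$ by

$$e^{\boldsymbol\theta^{\mathsf T}\mathbf x-\Psi(\boldsymbol\theta)}=\sum_{j\ge0}\langle\mathbf A_j(\mathbf x),\boldsymbol\theta^{\otimes j}\rangle/j!$$

for $\boldsymbol\theta$ near $\mathbf 0$. Then $\mathbf A_0=1$ and $\mathbb E\mathbf A_j=0$ for $j\ge1$. For a symmetric tensor $\mathbf T$ of order $j$, the entries of $\nabla^i\langle\mathbf A_j,\mathbf T\rangle$ are $\frac{j!}{(j-i)!}\langle\mathbf A_{j-i},\mathbf T'\rangle$. Here $\mathbf T'$ runs over the slices of $\mathbf T$ obtained by fixing the first $i$ indices. By (3) and induction on $j$,

$$\mathbb E\langle\mathbf A_j,\mathbf T\rangle^2\le C\|\mathbf T\|_F^2.$$

Hence the $p^a\times p^b$ matrices $\mathbf H_{ab}=\mathbb E[\mathbf A_a\mathbf A_b^{\mathsf T}]$ have operator norm at most $C$.

Multiplying two generating functions and taking expectations gives

$$\Psi(\boldsymbol\theta+\boldsymbol\theta')-\Psi(\boldsymbol\theta)-\Psi(\boldsymbol\theta')=\log\Big(1+\sum_{a,b\ge1}\frac{\langle\boldsymbol\theta^{\otimes a},\mathbf H_{ab}\boldsymbol\theta'^{\otimes b}\rangle}{a!\,b!}\Big).$$

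Expand the logarithm and compare the terms of bidegree $(a,b)$. This writes $\kappa_{a+b}$ as a finite linear combination of Kronecker products of the matrices $\mathbf H_{a'b'}$, multiplied on each side by the orthogonal projection onto symmetric tensors. The coefficients depend only on $a$ and $b$, so the bound follows. ∎

### B.2. A seminorm that measures non-Gaussianity

Write $\kappa_k^\ell$ and $\boldsymbol\Sigma_\ell$ for the cumulants and the covariance of class $\ell$.

**Lemma 2.** *There is a seminorm $\|\cdot\|_*$ on $\mathbb R^p$ such that, for both classes:*

1. *$\|\mathbf w\|_*\le2\|\mathbf w\|$, and $\mathbb E\|\mathbf g\|_*\le2\sqrt{\log p}$ for $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p)$;*
2. *$\|\boldsymbol\Sigma_\ell\mathbf w\|_*\le C\|\mathbf w\|_*$;*
3. *$|\kappa_k^\ell(\mathbf w,\mathbf v_1,\dots,\mathbf v_{k-1})|\le C\|\mathbf w\|_*\prod_i\|\mathbf v_i\|$ for every $k\ge3$.*

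*For a Gaussian mixture, the seminorm is zero.*

*Proof.* For $k\ge3$, view $\kappa_k^\ell(\mathbf w,\cdot)$ as a $p\times p^{k-2}$ matrix $\sum_iw_i\mathbf B_i$. The norms of $\sum_i\mathbf B_i\mathbf B_i^{\mathsf T}$ and $\sum_i\mathbf B_i^{\mathsf T}\mathbf B_i$ are the squares of the norms in Lemma 1, for $(a,b)=(1,k-1)$ and $(2,k-2)$ respectively. By Lemma 1 and (T1),

$$\|\kappa_k^\ell(\mathbf w,\cdot)\|\le C\|\mathbf w\|,\qquad\mathbb E\|\kappa_k^\ell(\mathbf g,\cdot)\|\le C\sqrt{\log p}.$$

So we can choose weights $c_k>0$, depending only on $L$ and $k$, such that

$$|\mathbf w|_0=\sum_\ell\sum_{k\ge3}c_k\|\kappa_k^\ell(\mathbf w,\cdot)\|$$

satisfies $|\mathbf w|_0\le\|\mathbf w\|$ and $\mathbb E|\mathbf g|_0\le\sqrt{\log p}$.

Let $C_0=C_0(L)$ bound both $\|\boldsymbol\Sigma_\ell\|$. Define

$$\|\mathbf w\|_*=\sum_{r\ge0}4^{-r}\sum_{\mathbf B}|\mathbf B\mathbf w|_0,$$

where $\mathbf B$ runs over the $2^r$ products of $r$ factors from $\boldsymbol\Sigma_{\pm1}/C_0$. Each $\mathbf B$ is a contraction. Thus $\mathbf g$ has the law of $\mathbf B\mathbf g$ plus an independent centered vector, and Jensen's inequality gives $\mathbb E|\mathbf B\mathbf g|_0\le\mathbb E|\mathbf g|_0$. This proves item 1. Item 2 holds with constant $4C_0$, by shifting $r$. Item 3 follows from the term $r=0$. ∎

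### B.3. Exceptional and Gaussian parts

**Proposition 1.** *Suppose $\log p=o(n)$ and the class probabilities converge to positive limits. There are deterministic subsets $\mathcal A_n$ of the unit ball, with $\log|\mathcal A_n|=o(n)$, that have the following property.*

*Let $\mathbf v_{n,1},\mathbf v_{n,2},\dots$ be vectors in the unit ball, given for infinitely many $n$. Along a subsequence, there are $\mathbf a_{n,j}\in\mathcal A_n$ such that*

$$\Big(y,\ \big(\mathbf a_{n,j}^{\mathsf T}\mathbf x,\ (\mathbf v_{n,j}-\mathbf a_{n,j})^{\mathsf T}\mathbf x\big)_{j\ge1}\Big)\longrightarrow\big(y,(\alpha_j,g_j)_{j\ge1}\big)$$

*in finite-dimensional laws. The limit variables are bounded in $L^2$. Given $y$, the sequence $(g_j)$ is Gaussian and independent of $(\alpha_j)$. For Gaussian mixtures, $\mathcal A_n=\{\mathbf 0\}$.*

*Proof.* Let $\mathcal K_n$ be the compact symmetric convex set with support function $\|\cdot\|_*$. Put $\bar r_n=(n/\log p)^{1/5}\to\infty$. By (T2) and Lemma 2, the intersection of $\bar r_n\mathcal K_n$ with the unit ball contains a $1/\bar r_n$-net $\mathcal A_n$ with

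$$\log|\mathcal A_n|\le C\bar r_n^4\log p=o(n).$$

Consider one sequence $\mathbf v_n$. For an integer $r\ge1$, let $\mathbf a_n^r$ be its projection onto $r\mathcal K_n$, and let $d_{n,r}=\|\mathbf v_n-\mathbf a_n^r\|$. Both $\|\mathbf a_n^r\|$ and $d_{n,r}$ are at most 1. The optimality condition for the projection gives

$$r\|\mathbf v_n-\mathbf a_n^r\|_*\le\langle\mathbf v_n-\mathbf a_n^r,\mathbf a_n^r\rangle\le1,\qquad\|\mathbf a_n^{r'}-\mathbf a_n^r\|^2\le d_{n,r}^2-d_{n,r'}^2\quad(r'\ge r).$$

Pass to a subsequence along which $d_{n,r}\to d_r$ for every $r$. The numbers $d_r$ decrease to a limit $d_\infty$. Choose $r_n\to\infty$ so slowly that $r_n\le\bar r_n$ and $d_{n,r_n}\to d_\infty$. Let $\mathbf a_n\in\mathcal A_n$ be within $1/\bar r_n$ of $\mathbf a_n^{r_n}$. Then

$$\|\mathbf v_n-\mathbf a_n\|_*\to0,\qquad\lim_{r\to\infty}\limsup_n\operatorname{dist}(\mathbf a_n,r\mathcal K_n)=0.\tag{4}$$

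By a diagonal extraction, (4) holds for every $j$ and the finite-dimensional laws converge. The variables are uniformly sub-Gaussian, so their cumulants in each class converge too.

Put $\mathbf b_{n,j}=\mathbf v_{n,j}-\mathbf a_{n,j}$. By Lemma 2, every cumulant of order at least 3 that involves some $\mathbf b_{n,j}^{\mathsf T}\mathbf x$ tends to zero. Also, for every $r$,

$$|\mathbf a_{n,i}^{\mathsf T}\boldsymbol\Sigma_\ell\mathbf b_{n,j}|\le r\|\boldsymbol\Sigma_\ell\mathbf b_{n,j}\|_*+C\operatorname{dist}(\mathbf a_{n,i},r\mathcal K_n).$$

So these covariances tend to zero, by Lemma 2 and (4). In each class, the limiting cumulant generating function is therefore, near the origin, that of the $\alpha_j$ plus a polynomial of degree at most 2 in the arguments attached to the $g_j$. This gives the Gaussian law and the independence. ∎

## C. Analysis of Algorithm 1

### C.1. An entropic cost

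Fix $\nu$. For a finite-dimensional random triple $(y,Z,t)$, define

$$\Gamma(y,Z,t)=\min_\pi\mathrm{KL}\big(\pi\,\|\,\mathrm{law}(y,Z,t)\big)\in[0,\infty].$$

The minimum is over laws $\pi$ whose $(y,Z)$-marginal is $\mathrm{law}(y,Z)$ and whose $(y,t)$-marginal is $\nu$. When finite, it is attained by (T3).

**Lemma 3.**

1. *If $Z'$ is independent of $t$ given $(y,Z)$, then $\Gamma(y,Z',t)\le\Gamma(y,Z,t)$.*
2. *$\Gamma$ is lower semicontinuous under convergence in law.*
3. *Let $t=\xi+\tau g$, with $g$ a standard Gaussian independent of $(y,\xi)$. If $\Gamma(y,\xi,t)\le\gamma$, then $(y,\xi)$ has the law of the label and visible part of a $\gamma$-splitting of $\nu$.*

*Proof.* For item 1, apply the conditional law of $Z'$ given $(y,Z)$ to both measures, and use the data processing inequality. For item 2, the minimizers are tight because their marginals are, and relative entropy is jointly lower semicontinuous. For item 3 with $\tau>0$, take $h=(t-\xi)/\tau$ under the minimizer $\pi$. If $\tau=0$, then $t=\xi$ also holds under $\pi$, so $(y,\xi)\sim\nu$ and we may take $h=g$. ∎

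### C.2. Proof of Theorem 2

The following proposition shows that $\mathbb P(\varepsilon(\hat f)>\varepsilon_0)\to0$ for every $\varepsilon_0>V(\nu,\gamma)$. This proves Theorem 2.

**Proposition 2.** *In the setting of Theorem 2, suppose that $\limsup_n\mathbb P(\varepsilon(\hat f)>\varepsilon_0)>0$ for some $\varepsilon_0>0$. Then $\nu$ has a $\gamma$-splitting with $\mathrm{Err}(y\mid\xi)\ge\varepsilon_0$. If the data are Gaussian mixtures with a common covariance, $\xi$ can be taken Gaussian given $y$, with a variance that does not depend on $y$.*

*Proof.* **Step 1: slow rounds.** Fix $m$, and fix $q_m\in\mathcal Q$ with $d(q_m,\nu)\le1/m$. Consider the run $(m,q_m)$ as $n\to\infty$. With probability tending to 1, $\boldsymbol\omega_n$ passes all $K$ tests, so $\mathcal W_K$ is nonempty.

Call round $j$ *slow* if

$$|\mathcal W_j|\ge e^{-(\gamma+1/m)N}|\mathcal W_{j-1}|>0.$$

If $\mathcal W_K$ is nonempty, at most $\log|\mathcal W|/((\gamma+1/m)N)$ rounds are not slow. For large $n$, there are then at least $m^3/(m\gamma+1)-1$ slow rounds.

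Let $E_j$ be the event that, for all $\mathbf a_1,\dots,\mathbf a_K\in\mathcal A_n$, the empirical law on batch $j$ of

$$(y,\ \mathbf v_1^{\mathsf T}\mathbf x,\dots,\mathbf v_{j-1}^{\mathsf T}\mathbf x,\ \mathbf a_1^{\mathsf T}\mathbf x,\dots,\mathbf a_K^{\mathsf T}\mathbf x)$$

is within $1/m$ of its true law. The vectors $\mathbf v_1,\dots,\mathbf v_{j-1}$ are independent of batch $j$ and are treated as fixed here. The dimension and the second moments are bounded, so the expected distance tends to zero uniformly over the vectors. Changing one sample changes the distance by at most $2/N$. McDiarmid's inequality therefore gives, for large $n$,

$$\mathbb P(E_j^c)\le|\mathcal A_n|^Ke^{-N/(8m^2)}\to0.$$

Let $\rho_j(\boldsymbol\omega)$ be the probability, given the earlier rounds, that $E_j$ holds and $\boldsymbol\omega$ passes test $j$. Call $\boldsymbol\omega$ *unlikely* if $\rho_j(\boldsymbol\omega)<e^{-(\gamma+2/m)N}$. Given the earlier rounds, the probability that $E_j$ holds, round $j$ is slow and $\mathbf v_j$ is unlikely is at most

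$$\sum_{\boldsymbol\omega\in\mathcal W_{j-1}\text{ unlikely}}\frac{\rho_j(\boldsymbol\omega)}{e^{-(\gamma+1/m)N}|\mathcal W_{j-1}|}\le e^{-N/m}.$$

Hence, with probability tending to 1,

$$\rho_j(\mathbf v_j)\ge e^{-(\gamma+2/m)N}\quad\text{for every slow round }j.\tag{5}$$

Finally, apply Hoeffding's inequality to the samples set aside. With probability tending to 1, $\varepsilon(\hat f)$ exceeds the smallest error among the $n$ candidate classifiers by at most $1/m$.

**Step 2: a limit sequence of scores.** For each $m$, choose a sample size $n_m>n_{m-1}$ and an outcome for which $\varepsilon(\hat f)>\varepsilon_0$ and all the conclusions of Step 1 hold. Take $n_m$ so large that $N\ge m$ and that the finitely many triples $(m,q_m,f)$ are among the first $n_m$.

Freeze the vectors drawn in the slow rounds of that outcome, and renumber them $\mathbf v_1,\mathbf v_2,\dots$ in order. Their number tends to infinity with $m$; pad each list with zeros. Apply Proposition 1, and extract further so that all inner products $\langle\mathbf v_i,\mathbf v_j\rangle$ converge. We obtain limit variables $y$, $\alpha_j$, $g_j$ and $t_j=\alpha_j+g_j$. We also obtain vectors $v_j$ in the unit ball of a Hilbert space, with the limiting inner products. This limit has three properties.

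*First,*

$$\mathrm{Err}(y\mid t_1,t_2,\dots)\ge\varepsilon_0.\tag{6}$$

Let $f$ be an integer polynomial in $k$ variables. For large $m$, the sign of $f$ applied to the first $k$ slow scores is a candidate classifier, so its error is at least $\varepsilon_0-1/m$. The portmanteau theorem gives $\mathbb P(yf(t_1,\dots,t_k)\le0)\ge\varepsilon_0$. By scaling, this holds for rational polynomials. These approximate the Bayes rule in probability, so $\mathrm{Err}(y\mid t_1,\dots,t_k)\ge\varepsilon_0$. Martingale convergence gives (6).

*Second,* with $Z_j=(\alpha_1,\dots,\alpha_j,t_1,\dots,t_{j-1})$,

$$\Gamma(y,Z_j,t_j)\le\gamma\quad\text{for every }j.\tag{7}$$

For $\eta>0$, let $F_\eta$ be the closed set of laws whose $(y,Z)$- and $(y,t)$-marginals are within $\eta$ of $\mathrm{law}(y,Z_j)$ and of $\nu$, respectively. Draw a fresh batch of size $N$, and form the empirical law of the frozen projections that converge to $(y,Z_j,t_j)$. By (5), for large $m$ this empirical law lies in $F_\eta$ with probability at least $e^{-(\gamma+2/m)N}$. By (T3), the infimum over $F_\eta$ of the relative entropy is at most $\gamma$. Letting $\eta\to0$, compactness of the sublevel sets gives (7).

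*Third,* the map $v_j\mapsto t_j$ extends to a bounded linear map $v\mapsto t(v)$ from the closed span of the $v_j$ into $L^2$. For $e_1,\dots,e_k$ in this span and a bounded 1-Lipschitz function $\phi$,

$$\operatorname{Var}\Big(\sum_{i\le k}\phi(t(e_i))\ \Big|\ y\Big)\le C\sum_{i,i'\le k}|\langle e_i,e_{i'}\rangle|.\tag{8}$$

Indeed, before the limit we have $\mathbb E(\mathbf e^{\mathsf T}\mathbf x)^2\le C\|\mathbf e\|^2$. Moreover, $\mathbf x\mapsto\sum_i\phi(\mathbf e_i^{\mathsf T}\mathbf x)$ has squared Lipschitz constant at most $\sum_{i,i'}|\langle\mathbf e_i,\mathbf e_{i'}\rangle|$, so Assumption 2 bounds its variance. Both bounds pass to the limit for finite linear combinations, and then to the closed span by continuity.

**Step 3: the common part of the survivors.** Along a subsequence of indices $j$, we have weak limits $v_j\rightharpoonup c$ in the Hilbert space, and $\alpha_j\rightharpoonup\bar\alpha$ and $g_j\rightharpoonup\bar g$ in $L^2$. Put

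$$u=t(c)=\bar\alpha+\bar g,\qquad e_j=v_j-c.$$

Extract further so that $\sum_{i\ne j}|\langle e_i,e_j\rangle|\le1$ along the subsequence, and so that

$$(y,\ u,\ \alpha_j-\bar\alpha,\ g_j-\bar g)\longrightarrow(y,u,\zeta,\chi)\quad\text{in law}.$$

Set $t=u+\zeta+\chi$. We claim the following.

(i) *Given $y$, the variable $\chi$ has a law $\mathcal N(0,\tau_y^2)$ and is independent of $(u,\zeta)$.*

The weak limits $\bar\alpha$ and $\bar g$ lie in the closed spans of the $\alpha_j$ and of the $g_j$, respectively. Given $y$, the pair $(\bar g,g_j-\bar g)$ is therefore Gaussian and independent of $(\bar\alpha,\alpha_j)$. By weak convergence, the conditional mean of $g_j-\bar g$ and its conditional covariance with $\bar g$ tend to zero. This proves (i).

(ii) *The variable $\zeta+\chi$ is independent of $(y,u)$.*

Let $\phi$ be bounded and 1-Lipschitz. By (8), the averages of $\phi(t_j-u)$ along the subsequence converge in $L^2$ to $\mathbb E[\phi(\zeta+\chi)\mid y]$. These averages are measurable with respect to $t_1,t_2,\dots$. If their limit depended on $y$, the scores would determine the label, which contradicts (6). The limit is therefore the constant $\mathbb E\phi(\zeta+\chi)$. Multiplying the averages by a bounded continuous function of $(y,u)$ and taking expectations proves (ii).

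(iii) *We have $\Gamma(y,(u,\zeta),t)\le\gamma$.*

As $j\to\infty$, both $\bar\alpha$ and $u$ are approximated in $L^2$ by linear functions of $Z_j$. So there are linear functions $Z_j'$ of $Z_j$ with $(y,Z_j',t_j)\to(y,(u,\zeta),t)$ in law. Now apply (7) and items 1 and 2 of Lemma 3.

**Step 4: equalizing the variances.** Let $\varphi$ be the characteristic function of $\zeta+\chi$. By (i) and (ii),

$$\mathbb E[e^{i\theta\zeta}\mid y,u]=\varphi(\theta)\,e^{\theta^2\tau_y^2/2}.$$

Let $\tau=\max(\tau_{-1},\tau_1)$. The class with the larger variance shows that $\varphi(\theta)e^{\theta^2\tau^2/2}$ is the characteristic function of some variable $\zeta_0$. We may therefore realize the law of $(y,u,\zeta,\chi)$ as

$$\zeta=\zeta_0+\sqrt{\tau^2-\tau_y^2}\;g',\qquad\chi=\tau_y\,g'',$$

where $(y,u)$, $\zeta_0$, $g'$ and $g''$ are independent, and $g',g''$ are standard Gaussians.

Put $\xi=u+\zeta_0$. Then $t-\xi$ has law $\mathcal N(0,\tau^2)$ and is independent of $(y,\xi)$. Also, $\xi$ is independent of $t$ given $(y,u,\zeta)$. By (iii) and Lemma 3, $(y,\xi)$ comes from a $\gamma$-splitting. Since $\zeta_0$ is independent of $(y,u)$, and $u$ is a function of the scores, (6) gives

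$$\mathrm{Err}(y\mid\xi)\ge\mathrm{Err}(y\mid u)\ge\varepsilon_0.$$

For Gaussian mixtures with a common covariance, every $\alpha_j$ is zero and $\tau_{-1}=\tau_1$. Then $\xi=\bar g$, which is Gaussian with the same variance in both classes. ∎

## D. The lower bound

Let $\nu$ be as in Theorem 1(b). Fix a $\gamma$-splitting and $\eta>0$. It suffices to find $L$ with

$$\liminf_nR_n(\nu,L)\ge\mathrm{Err}(y\mid\xi)-\eta.$$

If $\tau=0$, the mixture $\mathbf x=(t,0,\dots,0)$ has Bayes error $\mathrm{Err}(y\mid\xi)$, and we are done. Assume from now on that $\tau>0$.

### D.1. Regularizing the splitting

**Lemma 4.** *There is a splitting of $\nu$ with $\tau>0$ and $D(h\mid y,\xi)<\gamma$, for which both laws of $(\xi,h)$ given $y$ satisfy a log-Sobolev inequality, and whose value $\mathrm{Err}(y\mid\xi)$ is at least the original value minus $\eta$.*

*Proof.* Suppose first that $D(h\mid y,\xi)=\gamma$. For an independent standard Gaussian $g$ and $\beta\in(0,1)$, put

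$$h_1=\sqrt\beta\,h+\sqrt{1-\beta}\,g,\qquad h_2=\sqrt{1-\beta}\,h-\sqrt\beta\,g,\qquad\xi_1=\xi+\tau\sqrt\beta\,h_1.$$

Then $t=\xi_1+\tau\sqrt{1-\beta}\,h_2$. Rotation invariance and the chain rule give

$$\gamma=D(h_1\mid y,\xi)+D(h_2\mid y,\xi,h_1).$$

The first term is positive. Otherwise, characteristic functions would show that $h$ is standard Gaussian given $(y,\xi)$. By convexity, $D(h_2\mid y,\xi_1)\le D(h_2\mid y,\xi,h_1)<\gamma$.

The first term is also at most $\beta\gamma$, by (T4). Pinsker's inequality gives

$$\mathrm{Err}(y\mid\xi_1)\ge\mathrm{Err}(y\mid\xi,h_1)\ge\mathrm{Err}(y\mid\xi)-\sqrt{\beta\gamma/2}.$$

Taking $\beta$ small, we may therefore assume $D(h\mid y,\xi)<\gamma$.

Now keep $(y,t)$ and $\tau$, and modify $\xi$ using fresh independent randomness and a new small $\beta$. With probability $1-\beta$, let $\xi'$ be $\xi$ clipped to $[-1/\beta,1/\beta]$, plus $\beta g$. With probability $\beta$, let $\xi'=g$. This cannot increase $I(t;\xi\mid y)$ or decrease $\mathrm{Err}(y\mid\xi)$. Moreover, $\xi'\to\xi$ in $L^2$ as $\beta\to0$. By (2), $h'=(t-\xi')/\tau$ satisfies $D(h'\mid y,\xi')<\gamma$ for small $\beta$.

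The density of $\xi'$ given $(y,t)$, relative to $\mathcal N(0,1)$, lies between $\beta$ and a finite constant. By (T5), the law of $(t,\xi')$ given $y$ satisfies a log-Sobolev inequality. So does its linear image $(\xi',h')$. ∎

### D.2. The hard mixtures

Put $k=s-1$ and $M=\lfloor(p-1)/k\rfloor$. Then $k,M\to\infty$ and $k\log M\sim\gamma n$. Choose $k$ disjoint blocks of $M$ coordinates in $\mathbb R^{p-1}$. Let $\mathbf v$ have one entry $k^{-1/2}$ in each block, at independent uniform positions, and zeros elsewhere.

Take $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_{p-1})$ independent of $(y,\xi,h)$. Let $P_{\mathbf v}$ be the law of $(\mathbf x,y)$, where

$$\mathbf x=\sqrt{1+\tau^2}\,(\xi,\mathbf z),\qquad\mathbf z=\mathbf g+(h-\mathbf v^{\mathsf T}\mathbf g)\,\mathbf v.\tag{9}$$

The unit vector $\boldsymbol\omega=(1,\tau\mathbf v)/\sqrt{1+\tau^2}$ is $s$-sparse, and $\boldsymbol\omega^{\mathsf T}\mathbf x=t$. For the splitting of Lemma 4, (T5) shows that $P_{\mathbf v}$ satisfies Assumption 2 and its matrix version, with $L$ independent of $n$ and $\mathbf v$. The next proposition therefore completes the proof of Theorem 1.

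**Proposition 3.** *Let Assumption 1 hold and let $D(h\mid y,\xi)<\gamma$. For every algorithm, the expected error under $P_{\mathbf v}$, averaged over $\mathbf v$, is at least $\mathrm{Err}(y\mid\xi)-o(1)$.*

*Proof.* Let $P_0$ be the law (9) with $\mathbf z=\mathbf g$. Its Bayes error is $\mathrm{Err}(y\mid\xi)$. Let $\Lambda(y,\xi,\cdot)$ be the density of $h$ given $(y,\xi)$, relative to $\mathcal N(0,1)$. The likelihood ratio of the training set is

$$\mathcal L_{\mathbf v}=\prod_{i\le n}\Lambda(y_i,\xi_i,\mathbf v^{\mathsf T}\mathbf z_i).$$

**Step 1: truncation.** Choose $\gamma_1$ and $\lambda>0$ with $D(h\mid y,\xi)<\gamma_1<(1+\lambda)\gamma_1<\gamma$. Put

$$f_{\mathbf v}=\mathcal L_{\mathbf v}\,\mathbf 1\{\mathcal L_{\mathbf v}\le e^{\gamma_1n}\}.$$

The law of large numbers under $P_{\mathbf v}$ gives $\mathbb E_0f_{\mathbf v}\to1$.

Let $A$ be a set of blocks, and put $\theta=|A|/k$. Let $f_{\mathbf v,A}$ be the conditional expectation of $f_{\mathbf v}$ under $P_0$, given all the $(y_i,\xi_i)$ and the coordinates of the $\mathbf z_i$ that $\mathbf v$ selects in the blocks of $A$. Apply (T4) with $\rho^2=\theta$, conditionally on the $(y_i,\xi_i)$. The conditional mean of $f_{\mathbf v}^{1+\theta\lambda}$ is at most $e^{\theta\lambda\gamma_1n}$, so

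$$\mathbb E_0f_{\mathbf v,A}^{1+\lambda}\le e^{\lambda(1+\lambda)\theta\gamma_1n}.$$

Set $b_A=\exp\big((1+\lambda)\theta\gamma_1n+k/\lambda\big)$. Then

$$\mathbb E_0\big[f_{\mathbf v}\mathbf 1\{f_{\mathbf v,A}>b_A\}\big]=\mathbb E_0\big[f_{\mathbf v,A}\mathbf 1\{f_{\mathbf v,A}>b_A\}\big]\le b_A^{-\lambda}\,\mathbb E_0f_{\mathbf v,A}^{1+\lambda}\le e^{-k}.$$

Let $G_{\mathbf v}$ be the event that $\mathcal L_{\mathbf v}\le e^{\gamma_1n}$ and $f_{\mathbf v,A}\le b_A$ for all $A$. Summing over the $2^k$ sets $A$ shows that $G_{\mathbf v}$ has probability $1-o(1)$ under $P_{\mathbf v}$.

Suppose $\mathbf v$ and $\mathbf v'$ agree exactly on the blocks of $A$. Under the conditioning above, $f_{\mathbf v}$ and $f_{\mathbf v'}$ are independent and have the same mean. Therefore

$$\mathbb E_0\big[\mathcal L_{\mathbf v}\mathcal L_{\mathbf v'}\mathbf 1_{G_{\mathbf v}\cap G_{\mathbf v'}}\big]\le\mathbb E_0\big[f_{\mathbf v,A}^2\mathbf 1\{f_{\mathbf v,A}\le b_A\}\big]\le b_A\le M^{(1-c)|A|}e^{k/\lambda}\tag{10}$$

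for some $c>0$ and all large $n$.

**Step 2: posterior samples are nearly orthogonal.** Draw $\mathbf v$ from the prior, the data from $P_{\mathbf v}$, and $\mathbf v'$ from the posterior. Let $\bar{\mathcal L}$ be the prior average of $\mathcal L_{\mathbf v}$. The triple has density $\mathcal L_{\mathbf v}\mathcal L_{\mathbf v'}/\bar{\mathcal L}$ relative to two independent prior draws and independent data from $P_0$.

Both $G_{\mathbf v}$ and $G_{\mathbf v'}$ have probability $1-o(1)$. Also,

$$\mathbb P(\bar{\mathcal L}<e^{-k})=\mathbb E_0\big[\bar{\mathcal L}\,\mathbf 1\{\bar{\mathcal L}<e^{-k}\}\big]\le e^{-k}.$$

Two prior draws agree on $A$ with probability $M^{-|A|}$. By (10), for every fixed $\theta_0>0$,

$$\mathbb P(\mathbf v^{\mathsf T}\mathbf v'\ge\theta_0)\le o(1)+\big(2e^{1+1/\lambda}M^{-c\theta_0}\big)^k\to0.$$

Since $\mathbf v^{\mathsf T}\mathbf v'\in[0,1]$, it follows that $\mathbb E\,\mathbf v^{\mathsf T}\mathbf v'\to0$.

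**Step 3: the test point.** Given the training set, the test pair has density $\bar\Lambda$ relative to $P_0$, where $\bar\Lambda$ is the posterior average of $\Lambda(y,\xi,\mathbf v^{\mathsf T}\mathbf z)$. Truncate $\Lambda$ at a level $T$. Apply the covariance bound of (T4) to the truncated function, conditionally on $(y,\xi)$. Since $\mathbb E_0[\Lambda\mid y,\xi]=1$, we obtain

$$\mathbb E\,\mathbb E_0|\bar\Lambda-1|\le2\,\mathbb E_0(\Lambda-T)_++T\,(\mathbb E\,\mathbf v^{\mathsf T}\mathbf v')^{1/2}.$$

Here the inner expectation on the left is over the test pair. The first term on the right does not depend on $n$. Let $n\to\infty$ and then $T\to\infty$. The conditional law of the test pair approaches $P_0$ in expected total variation. Every algorithm therefore has average error at least $\mathrm{Err}(y\mid\xi)-o(1)$. ∎

## E. Proof of Corollary 1

Write $\mathsf m(X\mid Z)$ for the mean squared error of the best affine predictor of $X$ from $Z$. With balanced labels, a score $t$ of separation $\Delta$ has $\mathsf m(y\mid t)=1/(1+\Delta^2)$.

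**(a)** Consider any $\gamma$-splitting. The Gaussian law maximizes entropy at a given variance, and $r-1\ge\log r$. Hence

$$\gamma\ge\tfrac12\big(\mathbb Eh^2-1-\log\mathsf m(h\mid y,\xi)\big)\ge\tfrac12\log\frac{\mathsf m(h\mid\xi)}{\mathsf m(h\mid y,\xi)}.$$

If $\mathsf m(y\mid\xi)>0$, the last ratio equals $\mathsf m(y\mid\xi)/\mathsf m(y\mid\xi,h)$. Indeed, both ratios equal $1/(1-\varrho^2)$, where $\varrho$ is the partial correlation of $y$ and $h$ given $\xi$. Since $\mathsf m(y\mid\xi,h)\le\mathsf m(y\mid t)$, in all cases

$$\mathsf m(y\mid\xi)\le\frac{e^{2\gamma}}{1+\Delta^2}.\tag{11}$$

Finally, $\mathrm{Err}(y\mid\xi)\le\frac12\mathbb E\big(1-\mathbb E[y\mid\xi]^2\big)\le\frac12\mathsf m(y\mid\xi)$.

**(b)** For $t=\Delta y+z$ and $\tau^2=\mathbb E(t-\xi)^2$, identity (2) becomes

$$D(h\mid y,\xi)=I(t;\xi\mid y)+\tfrac12\log\mathbb E(t-\xi)^2.\tag{12}$$

Using an independent coin, let $\xi=0$ with probability $\theta$ and $\xi=\Delta y$ otherwise. Then (12) equals $\frac12\log(1+\theta\Delta^2)$, and $\mathrm{Err}(y\mid\xi)=\theta/2$. Take $\theta=\min\big(1,(e^{2\gamma}-1)/\Delta^2\big)$ and combine with (a).

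**(c)** For Gaussian mixtures with a common covariance, the visible part in Proposition 2 is Gaussian with a common variance. By (11), its Bayes error is at most $Q(\delta_*)$. This gives the upper bound.

For the lower bound, fix $\delta\in(\delta_*,\Delta)$. Let $(z,z')$ be a standard Gaussian pair with correlation $\delta/\Delta$, independent of $y$. Let $\xi$ be the $L^2$ projection of $t$ onto $\delta y+z'$. Then

$$I(t;\xi\mid y)=-\tfrac12\log\Big(1-\frac{\delta^2}{\Delta^2}\Big),\qquad\mathbb E(t-\xi)^2=\Big(1-\frac{\delta^2}{\Delta^2}\Big)\frac{1+\Delta^2}{1+\delta^2}.$$

By (12),

$$D(h\mid y,\xi)=\tfrac12\log\frac{1+\Delta^2}{1+\delta^2}<\gamma,\qquad\mathrm{Err}(y\mid\xi)=Q(\delta).\tag{13}$$

The mixtures (9) are then Gaussian with a common covariance. Their constant $L$ depends only on $\Delta$, because $\mathbb Eh^2=1$ and $\mathbb E\xi^2+\tau^2=1+\Delta^2$. Apply Proposition 3 and let $\delta\downarrow\delta_*$.

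It remains to prove the strict inequality. Let $0<\gamma<\gamma_c$, so that $0<\delta_*<\Delta$. Replace the Gaussian variable $\xi$ above by $\xi_\beta=\xi\,\mathbf 1\{|\xi|>\beta\}$. This does not increase the mutual information in (12). The functions $\mathbb E[t\mid\xi]$ and $\mathbb E[y\mid\xi]$ are smooth and odd, and the second has a positive derivative at zero. Hence, as $\beta\to0$,

$$\mathbb E(t-\xi_\beta)^2-\mathbb E(t-\xi)^2=\mathbb E\big[\xi\,(2\mathbb E[t\mid\xi]-\xi)\,\mathbf 1\{|\xi|\le\beta\}\big]=O(\beta^3),$$

$$\mathrm{Err}(y\mid\xi_\beta)-Q(\delta)=\tfrac12\,\mathbb E\big[\,|\mathbb E[y\mid\xi]|\,\mathbf 1\{|\xi|\le\beta\}\big]\ge c\beta^2,$$

with constants that are uniform for $\delta$ near $\delta_*$.

The cost in (13) equals $\gamma$ at $\delta_*$ and has a negative derivative there. So, for $\delta=\delta_*+C\beta^3$ with $C$ large, $\xi_\beta$ is the visible part of a $\gamma$-splitting. For small $\beta$,

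$$V(\nu_\Delta,\gamma)\ge Q(\delta_*)-O(\beta^3)+c\beta^2>Q(\delta_*).\qquad∎$$

The splittings constructed in (b) and (c) are invariant in law under $(y,\xi,h)\mapsto-(y,\xi,h)$, and Lemma 4 preserves this invariance. The two classes in (9) are then mirror images of each other. They therefore have equal covariances, as stated in Section 4.
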